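# Exact Realization of Polyhedral Bayes Classifiers by Euclidean Vector Quantizers of Polynomial Size in Fixed Dimension, with Applications to Hybrid Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise affine system switches modes across finitely many hyperplanes. We ask how many codevectors a Euclidean vector quantization classifier needs to reproduce such a partition without error. We prove that for any $n$ hyperplanes and any bounded domain in $\mathbb R^d$, at most $C_d\,n^{200^d}$ codevectors suffice. The bound is polynomial in each fixed dimension and does not depend on angles, distances or the size of the domain. To our knowledge, no bound in terms of $n$ and $d$ alone was known for $d\ge3$. A polyhedral Bayes classifier is therefore attained by a finite codebook, with no shrinking of cells. The same construction gives conforming Delaunay triangulations of polynomial size in every fixed dimension. These are existence results, and we do not claim that a standard training algorithm finds the codebooks.

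**Keywords:** Vector quantization, Hybrid system identification, Voronoi covers, Conforming Delaunay triangulations.

## 1. Introduction

A Vector Quantization (VQ) classifier gives each input the label of its nearest codevector. Raghavan et al. (2026) prove that such classifiers approach the Bayes classifier when their cells shrink and stay regular. They also observe that these conditions are hard to meet in practice. Convergence rates for related prototype rules likewise rely on growing codebooks (Györfi and Weiss, 2021; Kerem and Weiss, 2023).

The hybrid system example of Raghavan et al. (2026) behaves differently: its regressor is scalar, and in the absence of noise three codevectors give zero error. It is natural to ask whether every piecewise affine (PWA) system can be represented exactly by a codebook whose size is controlled by the number of switching hyperplanes.

The difficulty is rigidity. Two codevectors whose cells share a wall are mirror images in that wall. This makes a single convex region easy to represent, by reflecting an interior point in each facet (Gunn and Kuncheva, 2019). With several regions, however, the reflections interact and generally produce infinite orbits. One can decouple them by making the cells smaller than the gaps between hyperplanes, but then the codebook grows without bound as wedges or slabs become thin.

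The problem was studied under the name of Voronoi covers by Heath and Kasif (1993) and as best-case nearest-neighbor learning by Salzberg et al. (1995). In the plane, Bishop (2016) proved that $O(n^{5/2})$ points suffice for a straight-line graph with $n$ vertices. The closely related problem of conforming Delaunay triangulation also has polynomial bounds in the plane (Edelsbrunner and Tan, 1993; Bishop, 2016). In three dimensions there are constructions of conforming Delaunay triangulations (Murphy et al., 2001; Cohen-Steiner et al., 2004) and Voronoi meshes (Abdelkader et al., 2020), but their sizes depend on the geometry of the input. We know of no earlier bound for either problem, polynomial or otherwise, that depends only on the combinatorial size when $d\ge 3$.

We prove polynomial bounds for both problems in every fixed dimension. The proof borrows the protecting spheres of mesh generation (Ruppert, 1995; Murphy et al., 2001) and the distinction between thick and thin parts used by Bishop (2016). Its auxiliary flats are in the spirit of cylindrical decomposition (Collins, 1975) and Lipschitz stratification (Mostowski, 1985). The new ingredient is algebraic. We place points so that the equations of their bisectors are controlled linear combinations of the equations of nearby flats. The bisectors then follow those flats through a thin region, however long it is.

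Section 2 states the problem and Section 3 solves it. Section 4 gives the consequences for classification and hybrid systems, and Section 5 discusses what remains open.

## 2. Problem Formulation

Distances are Euclidean. For a finite set $P\subset\mathbb R^d$, let $N_P(x)$ be the set of points of $P$ nearest to $x$, and let $V_P(p)=\{x:p\in N_P(x)\}$ be the cell of $p$. Let $\mathcal H$ be a set of $n\ge1$ affine hyperplanes. Its *chambers* are the components of $\mathbb R^d\setminus\bigcup\mathcal H$. No general position is assumed.

**Definition 1** *A codebook $M$ is **exact** on $S\subset\mathbb R^d$ if, for each $p\in M$, the set $(V_M(p)\cap S)\setminus\bigcup\mathcal H$ lies in a single chamber. A finite nonempty set $P$ is **adapted** on $K\subset\mathbb R^d$ if $N_P(x)\subset H$ for all $H\in\mathcal H$ and $x\in K\cap H$.*

With suitable labels, an exact codebook reproduces any function that is constant on chambers. It does so at every point of $S\setminus\bigcup\mathcal H$, however ties are broken. Adapted sets are an intermediate tool.

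**Problem 1** *For fixed $d$, prove that every bounded $S\subset\mathbb R^d$ admits an exact codebook whose size is bounded by a polynomial in $n$ that does not depend on $\mathcal H$ or $S$.*

## 3. Theoretical Results

There are three steps. Lemmas 2 and 4 build sets that are adapted locally. Lemma 5 turns them into adapted sets on balls and spheres. Theorem 6 then splits each point into a small cluster to obtain an exact codebook. Constants in $O(\cdot)$ depend only on $d$.

For a flat (affine subspace) $L$, let $\pi_L$ be the orthogonal projection onto $L$, let $L^\perp$ be its normal space, and put $y_L(x)=x-\pi_Lx$. The first lemma moves a point while controlling the bisector of its old and new positions.

**Lemma 2** *Let $\nu$ be affine with $\nu=\nu\circ\pi_L$ and $\nu(p)>0$. Let $z\in L^\perp$ and $b=|z|^2-|y_L(p)|^2$, and suppose $|\nabla\nu|^2b\le\nu(p)^2$. Then there is a number $a$ with $|a|\le2|b|/\nu(p)$ such that $p'=p+z-y_L(p)-\frac a2\nabla\nu$ satisfies $y_L(p')=z$ and*
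$$|x-p'|^2-|x-p|^2=-2\,(z-y_L(p))\cdot y_L(x)+a\,\nu(x)\quad\text{for all }x.\tag{1}$$

**Proof** The vector $\nabla\nu$ is parallel to $L$. For any $a$, the left side of (1) minus the right side is the constant $b-a\nu(p)+a^2|\nabla\nu|^2/4$. This vanishes for $a=2b/\big(\nu(p)+\sqrt{\nu(p)^2-|\nabla\nu|^2b}\,\big)$. ■

We next add auxiliary flats to $\mathcal H$. A *form* is an affine function with unit gradient. A *$j$-frame* is a list $L=(g_1,\dots,g_{d-j})$ of forms with orthogonal gradients. We also write $L$ for its zero set, so that $y_L=\sum_i g_i\nabla g_i$.

Let $\mathcal F_{d-1}$ contain one frame for each hyperplane of $\mathcal H$, and set $\theta_d=1$. For $j=d-1,\dots,0$, let $\mathcal G_j$ be the set of forms occurring in $\mathcal F_j$, let $X_j$ be the union of its flats, and put
$$\Lambda_j=C_0\big(|\mathcal F_j|+|\mathcal G_j|+\theta_{j+1}^{-2}\big),\qquad\theta_j=\Lambda_j^{-50}.\tag{2}$$
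Here $C_0$ is a sufficiently large constant depending on $d$.

For $j\ge1$, the family $\mathcal F_{j-1}$ consists of the following *children* $(L,h)$ of the frames $L\in\mathcal F_j$.

- For $g,g'\in\mathcal G_j$ and $\lambda\in\Lambda_j^{-20}\mathbb Z\cap[-2,2]$ such that $(g'-\lambda g)\circ\pi_L$ is not constant, $h$ is this function normalized to a form.
- For one further child, $h$ is any linear form with gradient parallel to $L$.

Thus $\mathcal G_j\subset\mathcal G_{j-1}$ and $X_{j-1}\subset X_j$.

For $j\ge1$ and $c\notin X_{j-1}$, put $D=\operatorname{dist}(c,X_{j-1})$. Some $g_*\in\mathcal G_{j-1}$ then satisfies $D/\sqrt d\le|g_*(c)|\le D$. For $j=0$, let $c$ be arbitrary and let $D$ be any positive number with $D\ge\operatorname{dist}(c,X_0)$. In that case $g_*$ is the constant function $D$, and $\mathcal G_{-1}=\mathcal G_0\cup\{g_*\}$. Put $\kappa_j=100^{-j-1}$.

**Definition 3** *A point $x$ **$j$-resembles** $p$ at scale $D$ if there is a factor $\mu>0$ such that every $g\in\mathcal G_{j-1}$ satisfies:*

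- *R1. If $|g(p)|\le2D$, then $|g(x)-\mu g(p)|\le\theta_j\mu D$.*
- *R2. If $|g(p)|\ge D/(2d)$, then $g(x)/g(p)\ge\kappa_j$.*

Informally, the nearby flats look the same from $x$ as from $p$, up to a dilation. Neither $|x-p|/D$ nor $\mu$ is required to be bounded above.

**Lemma 4** *Let $0\le j\le d$, and let $c,D$ be as above. There is a set $P\ni c$ with $|P|\le\prod_{i=j}^{d-1}\Lambda_i^{d+3}$ such that:*

*(a) For each $p\in P$, the function $|\cdot-p|^2-|\cdot-c|^2$ equals $\sum a_g g$, where the sum runs over $g\in\mathcal G_{j-1}$ with $|g(c)|\le D$, and $\sum|a_g|\le D/(10d)$. In particular, $|p-c|\le D/(20d)$.*

*(b) If $p\in N_P(x)$ and $x$ $j$-resembles $p$ at scale $D$, then every $H\in\mathcal H$ containing $x$ contains $p$.*

**Proof** We use downward induction on $j$. For $j=d$ take $P=\{c\}$. By R2, no hyperplane contains $x$.

Let $j<d$, and write $\Lambda=\Lambda_j$, $\kappa=\kappa_j$ and $s=\Lambda^{-25}D$. The implied constants in this proof do not depend on $C_0$, so they are absorbed by any positive power of $\Lambda$. For $q\notin X_j$, put $D_q=\operatorname{dist}(q,X_j)$, and let $P_q$ be the set given by the lemma at level $j+1$.

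*Step 1: Points far from $X_j$.* Suppose $|p-c|\le D/(20d)$ and $x$ $j$-resembles $p$ at scale $D$ with factor $\mu_0$. Applying R1 and R2 to $g_*$ gives $\mu_0\ge0.9\kappa$.

Then $x$ also $(j+1)$-resembles $p$ at every scale in $[s,D]$. Indeed $\theta_jD=\Lambda^{-25}s$, which gives the new R1. The new R2 follows from the old R1 when $|g(p)|\le2D$, and from the old R2 otherwise.

Let $R=\operatorname{dist}(c,X_j)\le D$. If $R\ge s$, then $P=P_c$ works. Assume from now on that $R<s$, and let $L_0\in\mathcal F_j$ be nearest to $c$.

*Step 2: The flats near $c$.* Let $B$ be the ball of radius $\Lambda^3s$ about $c$. Put
$$g_0=s\,g_*/g_*(c),\qquad\mathcal A=\{g\in\mathcal G_j:|g(c)|\le D\}\cup\{g_0\}.$$
If $L\in\mathcal F_j$ meets $B$ and $g\in\mathcal A$, then
$$|\nabla(g\circ\pi_L)|=O\big(|g(\pi_Lc)|/D\big).\tag{3}$$
For $g_0$ this is immediate. For other $g$, the function $g\circ\pi_L$ is either constant or a multiple of the last form $h$ of a child of $L$. Every such $h$ satisfies $h(c)^2\ge D^2-\operatorname{dist}(c,L)^2\ge0.99D^2$, which proves (3).

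Hence $g\circ\pi_L$ is constant up to a factor $1+O(\Lambda^{-22})$ on the concentric ball $3B$. If it vanishes at $c$, it vanishes identically.

Call the nonzero numbers $|g(\pi_Lc)|$, $g\in\mathcal A$, the *scales* of $L$. The scale coming from $g_0$ lies in $[s/2,2s]$. The *gauge* of a scale is the corresponding function $\pm g\circ\pi_L$, with the sign chosen to make it positive at $c$. Since $g\circ\pi_L=g-\nabla g\cdot y_L$, a gauge is a combination of $g$ and the forms of $L$ with coefficients $O(1)$.

For $L,L'\in\mathcal F_j$ meeting $B$, put
$$\delta(L,L')=\max\{\operatorname{dist}(\pi_Lc,L'),\operatorname{dist}(\pi_{L'}c,L)\}.$$
Apply the near-constancy above to the forms of each frame on the other. It shows that every point of $L\cap3B$ is at distance $(1+O(\Lambda^{-22}))\delta(L,L')$ from $L'$.

Join two such frames when $\delta\le5s$, and let $\mathcal L$ be the component of $L_0$. Its flats are within $\Lambda s$ of $c$. Fix a minimum spanning tree of $\mathcal L$ for the weights $\delta$, rooted at $L_0$.

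Say that $p,p'$ are *$t$-linked* if $|\cdot-p|^2-|\cdot-p'|^2=\sum a_gg$, where $\sum|a_g|=O(\Lambda^2t)$ and the sum uses only $g\in\mathcal A$ with $g(p)=O(\Lambda^2t)$. Taking gradients gives $|p-p'|=O(\Lambda^2t)$. A bounded number of $t$-links can therefore be concatenated.

*Step 3: Construction.* The *standard radii* of $L\in\mathcal L$ are the integer powers of $1+1/\Lambda$ that are at most $2s$ and within a factor $\Lambda^2$ of a scale of $L$. Attach to each radius the gauge of one such scale.

If $R>0$, give $L_0$ the additional radius $R$. If $R$ is within a factor $\Lambda^2$ of a scale of $L_0$, attach the gauge of that scale. Otherwise call $R$ *exceptional*. In that case let $r^-<R<r^+\le 2s$ be the neighboring scales, with gauges $\nu^\pm$, and attach
$$\nu=(R/r^+)\,\nu^++\Lambda\,\nu^-.\tag{4}$$
The second term is omitted if no scale lies below $R$. Note that $R\le\nu(c)\le2R$.

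We first place a *center* $c_L\in L$ on each $L\in\mathcal L$.

- If $R=0$, set $c_{L_0}=c$. Otherwise move $c$ to $L_0$ by Lemma 2, with $z=0$ and the gauge attached to $R$.
- Along a tree edge from $L$ to $L'$ with $\delta(L,L')=0$, the flats coincide, and we set $c_{L'}=c_L$.
- Along any other edge, some form of $L$ has a scale on $L'$ comparable to $\delta(L,L')$. Move $c_L$ to $L'$ by Lemma 2, with $z=0$ and the gauge of that scale.

For each radius $\rho$ of $L$ we then place a *ring*. For each $e$ in a $1/\Lambda$-net of the unit sphere of $L^\perp$, move $c_L$ by Lemma 2, with $z=\rho e$ and the attached gauge. On the ring of radius $R$, we include the direction of $y_{L_0}(c)$ in the net and use $c$ itself as its point.

Every gauge satisfies $|\nabla\nu|/\nu=O(1/D)$ on $B$. Each move has length $O(s)$, and at most $\Lambda$ moves occur in succession. So Lemma 2 always applies and all points stay in $B$. A ring point $q$ satisfies
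$$q=c_L+\rho e+O(\rho^2/D),\qquad|\cdot-q|^2-|\cdot-c_L|^2=-2\rho\,e\cdot y_L+a\nu,\tag{5}$$
with $a=O(\rho^2/\nu(c))$.

*Retain* a ring point $q$ of radius $\rho$ if $\operatorname{dist}(q,X_j)\ge\rho/2$. Then $\rho/2\le D_q\le\rho$. Let $P$ consist of the centers and the sets $P_q$ for all retained $q$. It contains $c$ and all retained points. There are $O(\Lambda^{d+2}\log\Lambda)$ centers and ring points, which gives the size bound.

We record three facts.

- F1. A ring point of radius $\rho$ is $\rho$-linked to $c_L$, or $r^+$-linked if the radius is exceptional. Every point of $P_q$ is $\rho$-linked to $q$.
- F2. If $\delta(L,L')\le5s$, then $c_L$ and $c_{L'}$ are $\delta(L,L')$-linked.
- F3. If $L$ has no scale within a factor $\Lambda^{1/3}$ of its radius $\rho$, then that whole ring is retained.

F1 follows from (4), (5) and the induction hypothesis.

For F2, the tree path from $L$ to $L'$ has at most $\Lambda$ edges. Each has weight at most $\delta(L,L')$, by minimality of the tree. Each edge contributes coefficients $O(\delta(L,L'))$ in (1), on forms that vanish at one of its two centers. Summing along the path proves F2.

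For F3, suppose $L'\in\mathcal F_j$ comes within $\rho/2$ of a ring point $q$. The scales of its forms on $L$ are $O(\rho)$, hence less than $\Lambda^{-1/3}\rho$. So $\delta(L,L')=O(\Lambda^{-1/3}\rho)$, which contradicts $\operatorname{dist}(q,L)=\rho$.

Summing along the tree as in F2 shows that every point of $P$ is $s$-linked to $c$. Since $g_0$ is a small multiple of $g_*$, this proves (a).

*Step 4: Comparing distances at $x$.* Fix $x$ and $p$ as in (b), with resemblance factor $\mu_0$. For $L\in\mathcal L$ and $g,g'\in\mathcal A$ with $g(c_L)\neq0$ and $|g'(c_L)|\le|g(c_L)|$, we claim that
$$\frac{g(\pi_Lx)}{g(c_L)}\ge\frac\kappa2,\qquad\frac{g'(\pi_Lx)}{g(\pi_Lx)}=\frac{g'(c_L)}{g(c_L)}+O(\Lambda^{-20}).\tag{6}$$
For each child $(L,h)$ we have $h=h\circ\pi_L$ and $|h(p)|\ge D/2$. So R2 gives $h(\pi_Lx)/h(c_L)\ge\kappa/2$. This proves the first inequality for $g\in\mathcal G_j$. It also shows that $g'-\lambda g$ has the same sign at $c_L$ and at $\pi_Lx$ for every grid value $\lambda$. That proves the second relation for $g,g'\in\mathcal G_j$.

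For the cases involving $g_0$, apply R1 to $g$ and to the forms of $L$. For every $g\in\mathcal A$ this gives
$$g(\pi_Lx)=\mu_0\big(g(\pi_Lp)+O(\Lambda^{-25}s)\big).$$
Since $g_0(c_L)\ge s/2$ and $\mu_0\ge0.9\kappa$, Step 2 now yields (6).

Let $\nu$ be the gauge of a scale $r$ of $L$. Put
$$\mu=\nu(x)/\nu(c_L)\ge\kappa/2,\qquad u=c_L+y_L(x)/\mu.\tag{7}$$
By (6), every $g\in\mathcal A$ satisfies
$$\begin{aligned}g(\pi_Lx)&=\mu g(c_L)+O(\Lambda^{-10}\mu r)&&\text{if }|g(c_L)|\le\Lambda^5r,\\|g(\pi_Lx)|&\ge\tfrac12\mu\min\{|g(c_L)|,\Lambda^5r\}&&\text{if }|g(c_L)|\ge r/2.\end{aligned}\tag{8}$$
Every affine function $f$ satisfies the identity
$$f(x)-\mu f(u)=f(\pi_Lx)-\mu f(c_L).\tag{9}$$
Take $f=|\cdot-p|^2-|\cdot-q'|^2$ with $q'\in P$, so that $f(x)\le0$. If $p$ and $q'$ are both $t$-linked to $c_L$ with $t\le\Lambda r$, then (8) and (9) give
$$|u-p|^2\le|u-q'|^2+O(\Lambda^{-8}tr).\tag{10}$$
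Thus $p$ is almost a nearest point to $u$, which lies in the normal plane $\Pi=c_L+L^\perp$.

If $p\in P_q$, it suffices by induction to show that $x$ $(j+1)$-resembles $p$ at scale $D_q$. Step 1 does this when $D_q\ge s$, so we assume $D_q<s$ for such $p$. Forms in $\mathcal G_j\setminus\mathcal A$ have $|g(p)|>D/2$. They are exempt from the new R1, and they satisfy R2 by hypothesis. In particular, they do not vanish at $x$. Only forms in $\mathcal A$ remain to be checked.

*Step 5: Thick rings.* Suppose $p\in P_q$, where $q$ lies on a ring of radius $\rho$ about $L$, and $L$ has a scale $r\in[\rho/\Lambda,\Lambda\rho]$. Then $\rho$ is not exceptional. Use the gauge of $r$ in (7).

We claim that every $z\in\Pi$ with $|z-p|\le D_q/10$ is within $O(\rho/\Lambda)$ of a retained point that is $\rho$-linked to $c_L$.

Let $L'\in\mathcal F_j$ be nearest to $z$. Its distance from $z$ lies in $[0.8D_q,1.2D_q]$. Hence $\delta(L,L')\le4D_q$ and $L'\in\mathcal L$. Moreover, $L'$ has a scale within a factor $O(\Lambda)$ of $\rho$. If $\delta(L,L')\ge r/2$, a form of $L$ provides one. Otherwise the function that defines $r$ does.

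So there is a point $q'$ on a standard ring of $L'$ with $y_{L'}(q')=y_{L'}(z)+O(\rho/\Lambda)$. By F1 and F2, it is $\rho$-linked to $c_L$.

Both $q'-c_L$ and $z-c_L$ are combinations, with total coefficient $O(\Lambda^2\rho)$, of gradients of functions $g\in\mathcal A$ with $g(c_{L'})=O(\Lambda^2\rho)$. By (3), their components parallel to $L'$ are $O(\Lambda^4\rho^2/D)=O(\rho/\Lambda)$. Therefore $|q'-z|=O(\rho/\Lambda)$. In particular $q'$ is retained, and the claim is proved.

The same estimate for $L$ shows that $p$ is within $O(\rho/\Lambda)$ of its projection $\bar p$ onto $\Pi$. Apply the claim to the point $z\in[\bar p,u]$ at distance $\ell=\min\{D_q/20,|u-\bar p|\}$ from $\bar p$. Taking square roots in (10) gives
$$|u-\bar p|\le|u-\bar p|-\ell+O(\rho/\Lambda).$$
Hence $\ell=O(\rho/\Lambda)$, and so $|u-p|=O(\rho/\Lambda)$.

If $|g(c_L)|\le\Lambda^2\rho$, then (8) and (9) give $g(x)=\mu g(p)+O(\mu\rho/\Lambda)$. This implies both R1 and R2 for $g$.

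If $|g(c_L)|>\Lambda^2\rho$, only R2 applies. Since $|y_L(x)|=O(\mu\rho)$, (8) gives $g(x)=(1+O(\Lambda^{-2}))g(\pi_Lx)$. Also $g(p)=(1+O(\Lambda^{-2}))g(c_L)$. So R2 follows from (6).

*Step 6: Centers, and the outer bound for thin rings.* Two cases remain.

- The point $p$ is a center $c_L$. Let $r^+$ be the smallest scale of $L$.
- The point $p$ lies in $P_q$, where $q$ is on a ring of radius $\rho$ about $L$, and $L$ has no scale in $[\rho/\Lambda,\Lambda\rho]$. Let $r^+$ be the smallest scale above $\rho$.

In both cases $r^+$ exists and is at most $2s$, because of $g_0$. Also $|p-c_L|=O(r^+/\Lambda)$, and $p$ is $r^+$-linked to $c_L$. Call $g\in\mathcal A$ *large* if $|g(\pi_Lc)|\ge r^+$, and *small* otherwise.

Choose a standard radius $\rho^+\in[r^+/(2\sqrt\Lambda),r^+/\sqrt\Lambda]$ of $L$. By F3, its whole ring is retained. Define $\mu^+$ and $u^+$ by (7) with the gauge of $r^+$. Apply (10), with $t=r^+$, to the point of this ring whose direction is closest to that of $u^+-c_L$. Expanding the squares gives $|u^+-c_L|=O(\rho^+)$, that is,
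$$|y_L(x)|=O(\mu^+r^+/\sqrt\Lambda).$$
By (8), every large $g$ therefore satisfies $g(x)=(1+O(\Lambda^{-1/2}))g(\pi_Lx)$. Together with (6), this gives $g(x)/g(p)\ge\kappa/4$.

If $p=c_L$, then a hyperplane through $x$ must have a small form. In this case small forms vanish on $L$, so the hyperplane contains $p$, as required. In the ring case, the large forms now satisfy R2 and are exempt from R1.

*Step 7: Small forms on thin rings.* Define $\mu$ and $u$ by (7), now using the gauge $\nu$ attached to the ring of $q$. We still have $\mu\ge\kappa/2$ and identity (9). Every small $g$ satisfies
$$g(c_L)=O(\rho/\Lambda),\qquad g(\pi_Lx)=O(\mu\rho/\Lambda).\tag{11}$$
For a non-exceptional radius, the second bound follows from (8). For the exceptional radius, (6) and (4) give $|g(\pi_Lx)|\le2\nu^-(x)\le2\nu(x)/\Lambda$. If there is no lower scale, then $g\circ\pi_L=0$.

By (a) at level $j+1$, the function $|\cdot-p|^2-|\cdot-q|^2$ is a combination of small forms with total coefficient at most $\rho$. Put $z=p-c_L$ and $v=u-c_L$. Evaluating this function at $c_L$ and using (5) gives $|z|^2=\rho^2(1+O(1/\Lambda))$.

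For the functions in (5), the right side of (9) is zero. So (9) and (11) give
$$|u-p|^2\le|u-q'|^2+O(\rho^2/\Lambda)$$
for $q'=c_L$ and for every $q'$ on the ring of $q$. All these points belong to $P$ by F3.

Taking $q'=c_L$ gives $|v|\ge\rho/3$. Taking the ring point closest in direction to $v$ then gives $v\cdot z\ge\rho|v|(1-O(1/\Lambda))$. Hence $z=\rho v/|v|+O(\rho/\sqrt\Lambda)$.

Put $\mu'=\mu|v|/\rho\ge\kappa/6$. Then $y_L(x)=\mu'z+O(\mu'\rho/\sqrt\Lambda)$. With (11), this yields
$$g(x)=\mu'g(p)+O(\mu'\rho/\sqrt\Lambda)$$
for every small $g$. Since $\sqrt\Lambda\ge\sqrt{C_0}/\theta_{j+1}$ and $D_q\ge\rho/2$, both R1 and R2 hold with factor $\mu'$. This completes the induction. ■

**Lemma 5** *Let $e_d=(d+3)100^d/99$.*

*(i) Every closed ball $K\subset\mathbb R^d$ admits an adapted set of size $O(n^{e_d})$.*

*(ii) If $d\ge2$ and all hyperplanes pass through the origin, there is a set of $O(n^{e_d})$ unit vectors that is adapted on the unit sphere.*

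**Proof** We have $\Lambda_{d-1}=O(n)$ and $|\mathcal F_{j-1}|\le6\Lambda_j^{23}$. So (2) gives $\Lambda_{j-1}=O(\Lambda_j^{100})$, and $\prod_{j=0}^{d-1}\Lambda_j^{d+3}=O(n^{e_d})$. For $j<d$, observe also that $|x-p|\le\theta_jD$ implies $j$-resemblance at scale $D$, with factor $1$.

For (i), apply Lemma 4 with $j=0$, $c\in K$ and $D\ge\max\{\operatorname{dist}(c,X_0),\operatorname{diam}K/\theta_0\}$. If $x\in K$ and $p\in N_P(x)$, then $|x-p|\le|x-c|\le\theta_0D$. So part (b) applies.

For (ii), all forms are linear and $X_0=\{0\}$. Apply Lemma 4 with $j=1$ and $D=1$ at every point $c$ of a $\theta_1$-net of the sphere, and take the union. Evaluating (a) at the origin shows that all its points are unit vectors. The union contains the net, so nearest points of unit vectors are within $\theta_1$, and part (b) applies. The net has $O(\Lambda_0^d)$ points, which gives the size bound. ■

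**Theorem 6** *For every set $\mathcal H$ of $n\ge1$ hyperplanes in $\mathbb R^d$ and every bounded $S\subset\mathbb R^d$, there is a Euclidean codebook $M$, exact on $S$, with*
$$|M|\le C_d\,n^{200^d},$$
*where $C_d$ depends only on $d$. If $S$ is a full-dimensional convex polytope whose facet hyperplanes belong to $\mathcal H$, then $M$ can be taken in the interior of $S$.*

**Proof** We first treat at most $n$ hyperplanes through the origin of $\mathbb R^i$. We claim that there is a set $Q$ of unit vectors, with $2\le|Q|=O(n^{e_1+\dots+e_i})$, such that $q\mapsto q\cdot x$ has at least two maximizers on $Q$ whenever $x$ lies on one of the hyperplanes.

If $i=1$ or there are no hyperplanes, take two antipodal vectors. Otherwise take $P$ from Lemma 5(ii). For $p\in P$, the hyperplanes containing $p$ cut $p^\perp$ in hyperplanes. Let $Q_p\subset p^\perp$ be the set that induction provides for them, and put
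$$Q=\{p\cos\varepsilon+q\sin\varepsilon:\ p\in P,\ q\in Q_p\}.$$
Choose $\varepsilon>0$ small. By adaptedness and compactness, every maximizer for a unit vector $x\in H$ comes from some $p\in H$. The projection of $x$ onto $p^\perp$ then lies in $H\cap p^\perp$. So the cluster of $p$ contains a second maximizer, and the claim follows.

Now let $K$ be a closed ball containing $S$ in its interior, and take $P$ from Lemma 5(i). For $p\in P$, let $Q_p$ be given by the claim for the hyperplanes through $p$, translated to the origin. Put
$$M=\{p+\varepsilon q:\ p\in P,\ q\in Q_p\}.$$
For small $\varepsilon>0$, the same argument shows that every point of $K\cap\bigcup\mathcal H$ has at least two nearest codevectors.

For each cell $V$ of $M$, the convex set $\operatorname{int}V\cap\operatorname{int}K$ therefore misses all hyperplanes and lies in one chamber. Its closure contains $V\cap S$, so $M$ is exact on $S$. The exponent of $n$ in $|M|$ is at most $e_d+\sum_{i\le d}e_i\le3e_d\le200^d$.

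Finally, let $S$ be a polytope as in the statement. If $V$ meets $\operatorname{int}S$, then $\operatorname{int}V$ cannot cross $\partial S$. So $V\subset S$ and its codevector lies in $\operatorname{int}S$. These cells cover $S$, and the other codevectors can be deleted. ■

This solves Problem 1. Adapted sets also settle the corresponding question for Delaunay triangulations. Recall that the faces of the Delaunay subdivision of $P$ are the convex hulls of the sets $N_P(x)$, $x\in\mathbb R^d$.

**Theorem 7** *For every set $\mathcal H$ of $n\ge1$ hyperplanes in $\mathbb R^d$, there is a set $P$ of at most $C_d\,n^{200^d}$ points with the following property. Every bounded intersection $F$ of closed half-spaces with boundaries in $\mathcal H$, of any dimension, is a union of Delaunay faces of $P$.*

*In particular, every geometric simplicial complex with $m$ simplices in $\mathbb R^d$ has a conforming Delaunay triangulation with $O(m^{200^d})$ vertices.*

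**Proof** There are finitely many such $F$. Take $P$ adapted on a ball containing them all.

We first show that $N_P(x)\subset F$ for $x\in F$. Suppose $p\in N_P(x)\setminus F$. The last point of $[x,p]$ in $F$ lies on a hyperplane not containing $p$. That point belongs to $V_P(p)$, contradicting adaptedness. The same statement holds for every face of $F$. In particular, the vertices of $F$ belong to $P$.

For any $x\in\mathbb R^d$, let $x'$ be its nearest point in $F$, and let $F'$ be the smallest face containing $x'$. For $p\in F$,
$$|x-p|^2\ge|x-x'|^2+|x'-p|^2,$$
with equality when $p\in F'$. Since $N_P(x')\subset F'$, we obtain $N_{P\cap F}(x)=N_P(x')$. So the Delaunay faces of $P\cap F$, whose union is $F$, are Delaunay faces of $P$.

For the last statement, each simplex is cut out by at most $d+1$ hyperplanes. Any triangulation refining the Delaunay subdivision then conforms to the complex. ■

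## 4. Applications

### 4.1. Binary Classification

Let $(X,Y)$ take values in $S\times\{0,1\}$, with $S\subset\mathbb R^d$ bounded. Write $l(C)=\mathbb P(C(X)\ne Y)$, and let $l^\star$ be the Bayes error. Ties between codevectors are broken by lowest index.

**Corollary 8** *Suppose some Bayes classifier is constant on the chambers of $n$ hyperplanes, each of which has probability zero. Let $k=\max\{2,\lceil C_dn^{200^d}\rceil\}$. Then a VQ classifier with at most $k$ codevectors attains $l^\star$. Moreover, an empirical error minimizer $\widehat C_N$ over such classifiers, computed from $N$ i.i.d. labeled samples, satisfies*
$$\mathbb E\,l(\widehat C_N)-l^\star=O\big(\sqrt{k\log k/N}\big).$$

**Proof** The first statement is Theorem 6. For the second, the labels of $m$ given points are determined by the $k$ codevector labels and the signs of at most $mk^2$ quadratic polynomials in $dk$ variables. For $m\ge d$, these polynomials have at most $(16emk/d)^{dk}$ sign patterns (Goldberg and Jerrum, 1995). The class thus has VC dimension $v=O(k\log k)$; see also Anthony (2026). The expected error of an empirical minimizer exceeds the best error in its class by $O(\sqrt{v/N})$ (Devroye et al., 1996, Chapter 12). Here that best error is $l^\star$. ■

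The codebook size does not grow with $N$, and no assumption on densities or cell shapes is needed. The exponent of $n$ must grow with $d$, since a checkerboard labeling of a grid of $n=dm$ hyperplanes needs $(m+1)^d$ codevectors.

### 4.2. Hybrid System Identification

Consider the piecewise affine model
$$y_t=\vartheta_i^{\mathrm T}\begin{bmatrix}r_t\\1\end{bmatrix}+e_t\quad\text{if }r_t\in S_i.\tag{12}$$
The regions $S_i$ partition a bounded regressor set $S\subset\mathbb R^d$. They may be nonconvex or disconnected.

**Corollary 9** *Suppose the mode in (12) is constant on the part of $S$ in each chamber of $n$ switching hyperplanes. Then there are at most $C_dn^{200^d}$ codevectors, each labeled with a mode, such that the nearest codevector gives the true mode at every $r\in S$ off those hyperplanes.*

**Proof** Give each codevector from Theorem 6 the mode of its chamber. ■

For the scalar example of Raghavan et al. (2026), with switching points $-1$ and $2$, the codevectors $-2.5$, $0.5$ and $3.5$ are exact. Corollary 9 extends this to any regressor dimension. Within this model class, the VQ representation therefore introduces no bias once the codebook is large enough, and the bound on the required size is unaffected by thin modes or nearly parallel switching surfaces.

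## 5. Conclusion and Future Work

In each fixed dimension, polyhedral classifiers on bounded domains have exact Euclidean codebooks of polynomial size. Simplicial complexes likewise have conforming Delaunay triangulations of polynomial size. Both bounds are independent of the geometry of the input.

The exponent $200^d$ has not been optimized, and the construction is not meant as a practical design method. Only the number of codevectors is controlled: their separation, and hence the numerical precision required, can depend on the hyperplanes. It remains to find the best exponent in three dimensions, to treat non-quadratic Bregman divergences, and to design online training rules that converge to exact codebooks.

## References

A. Abdelkader, C. L. Bajaj, M. S. Ebeida, A. H. Mahmoud, S. A. Mitchell, J. D. Owens, and A. A. Rushdi. VoroCrust: Voronoi meshing without clipping. *ACM Transactions on Graphics*, 39(3), 2020.

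M. Anthony. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094, 2026.

C. J. Bishop. Nonobtuse triangulations of PSLGs. *Discrete & Computational Geometry*, 56:43–92, 2016.

D. Cohen-Steiner, É. Colin de Verdière, and M. Yvinec. Conforming Delaunay triangulations in 3D. *Computational Geometry*, 28:217–233, 2004.

G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In *Automata Theory and Formal Languages*, pages 134–183. Springer, 1975.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

H. Edelsbrunner and T. S. Tan. An upper bound for conforming Delaunay triangulations. *Discrete & Computational Geometry*, 10:197–213, 1993.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

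I. A. D. Gunn and L. I. Kuncheva. Bounds for the VC dimension of 1NN prototype sets. arXiv:1902.02660, 2019.

L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research*, 22, 2021.

D. Heath and S. Kasif. The complexity of finding minimal Voronoi covers with applications to machine learning. *Computational Geometry*, 3:289–305, 1993.

O. Kerem and R. Weiss. On error and compression rates for prototype rules. In *AAAI Conference on Artificial Intelligence*, 2023.

T. Mostowski. Lipschitz equisingularity. *Dissertationes Mathematicae*, 243, 1985.

M. Murphy, D. M. Mount, and C. W. Gable. A point-placement strategy for conforming Delaunay tetrahedralization. *International Journal of Computational Geometry & Applications*, 11:669–682, 2001.

A. Raghavan, C. N. Mavridis, K. H. Johansson, and J. S. Baras. Convergence of vector quantization–based classifiers to the Bayes optimal classifier with applications to hybrid system identification. In *Learning for Dynamics and Control*, 2026.

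J. Ruppert. A Delaunay refinement algorithm for quality 2-dimensional mesh generation. *Journal of Algorithms*, 18:548–585, 1995.

S. Salzberg, A. L. Delcher, D. Heath, and S. Kasif. Best-case results for nearest-neighbor learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 17:599–608, 1995.
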